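# Max-Pressure Signal Control Can Be Unstable at Arbitrarily Low Load When Vehicles Follow Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pressure is a standard source of stability guarantees in traffic signal control. These guarantees assume that vehicles turn independently at each intersection, whereas real vehicles follow routes. In this paper, working in the point-queue model with first-in-first-out lanes and i.i.d. arrivals, we (1) construct, for every $\rho>0$, a square grid of standard eight-phase intersections and a set of routes of load below $\rho$ on which max-pressure is unstable, although it uses the exact long-run turn ratios; (2) extend this result, on bounded-degree networks, to every controller that holds and releases traffic by an approximate comparison with ratio-weighted downstream queues; (3) show that subtracting a fixed fraction $\theta\in(0,1)$ of the downstream queues, which needs no turn ratios, can fail at arbitrarily low load even under independent turning; and (4) disprove the stability theorem stated for generalized phase pressure (G2P) control. In (1)–(3), the network starts empty and its queues grow linearly with positive probability. The examples are worst-case constructions.

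## 1 Introduction

A traffic signal controller should keep queues bounded whenever the roads can carry the demand. Max-pressure control (Varaiya, 2013) is the best-known local controller with this property. It scores each movement by its own queue minus the downstream queues, weighted by turn ratios, and activates the phase with the largest score. Many heuristics, and many states and rewards for reinforcement learning, are modeled on this score.

Turn ratios are hard to measure. Liao et al. (2025) therefore proposed G2P control, whose pressure does not contain them, and stated that it keeps the guarantee. They also suggested vehicle routes as a further source of information. Their work raises the question of what a pressure has to know about where vehicles go. Existing theory leaves three gaps:

1. The max-pressure theorem assumes that the next turn of a vehicle is independent of its past. With routes the turn ratios are still well defined, but the proof no longer applies.
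2. Many variants change the formula for pressure, so a result about one formula says little about the approach.
3. Pressures without turn ratios are widely used, but the share of capacity that they guarantee is unknown.

One might expect routes, or slightly wrong ratios, to cost a moderate share of capacity. We show that in the worst case they cost all of it. Our contributions are as follows:

1. We prove that max-pressure with exact turn ratios guarantees no positive fraction of capacity when vehicles follow routes, even on a square grid (Theorem 1).
2. We isolate two inequalities that cause the failure. Any controller satisfying them with suitable weights fails, whatever memory, learning or coordination it also uses (Theorem 2).
3. We apply this to pressures with omitted or underestimated turn ratios under independent turning (Corollary 1), and we give a gridlock for G2P control (Proposition 1).

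## 2 Background

### 2.1 Preliminaries

**Traffic network.** A network consists of directed roads and intersections. A *lane* $i$ is a movement from one road into the next, and may represent several homogeneous physical lanes. It has a first-in-first-out (FIFO) point queue of length $Q_i(t)$ and an integer saturation flow $\mu_i$. We write $|Q|=\sum_iQ_i$.

**Traffic signal phase.** In each time slot, each intersection activates one phase, which is a set of its lanes. An activated lane discharges $\min(Q_i,\mu_i)$ vehicles. These join their next lanes, in order, at the end of the slot. The discharge is *full* if it equals $\mu_i$. Two lanes of an intersection *conflict* if no phase contains both.

A *standard* intersection has four approaches and eight phases. Each phase consists of two opposing through movements, two opposing left turns, or the through and left movements of one approach. Our examples send no traffic through right turns.

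**Demand.** Each entry lane receives one vehicle with a fixed probability in each slot. The vehicle draws a route from a fixed distribution and disappears on reaching its last road. All these draws are independent. Trips may begin and end on interior roads.

**Turn ratio.** Let $\lambda_i$ be the demand rate through lane $i$. The turn ratio $r_{ij}$ is the fraction of this demand whose next lane is $j$. Turning is *independent* if routes are distributed as paths of the Markov chain $(r_{ij})$. The *lane graph* has an edge $i\to j$ when $r_{ij}>0$, and sums over $j$ run over these edges.

**Load.** The load is the least $\rho$ such that every intersection can give each lane a green share of at least $\lambda_i/\mu_i$ while using only a fraction $\rho$ of its time.

**Max-pressure control.** Each intersection activates a phase that maximizes the sum of $\mu_iw_i$ over its lanes, where
$$w_i=Q_i-\sum_jr_{ij}Q_j .$$

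### 2.2 Related Work

Back-pressure scheduling is due to Tassiulas and Ephremides (1992), and Dai and Lin (2005) extended it to processing networks. These policies handle routes by choosing which class of traffic to serve. A signal cannot make that choice within a lane. Varaiya (2013) instead assumes independent turning and proves stability at every load below one. The review of Al Asif et al. (2026) lists fixed routing probabilities among the standing assumptions of the field.

Gregoire et al. (2014), Wu et al. (2021) and Liao et al. (2025) propose pressures without turn ratios. Pedarsani and Walrand (2013) give a downstream-aware rule that is throughput optimal on acyclic networks with independent routing. Proportional allocation, which ignores downstream queues, needs no turn ratios (Nilsson and Como, 2019) and is maximally stable with fixed routes and FIFO queues (Bramson et al., 2017).

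Instability through growing, alternating bursts goes back to Kumar and Seidman (1990) and Rybko and Stolyar (1992). Bramson (1994) obtained it at arbitrarily low load for FIFO stations with class-dependent service times.

The closest result is that of Bramson et al. (2021), who build on Andrews and Zhang (2003). They prove that MaxWeight, which has no downstream term, can be unstable. We borrow their device of spreading a flow over many queues so that each stays short. In our examples, the downstream term itself causes the instability.

This leaves three research questions. **RQ1**) Do exact turn ratios secure any share of capacity when vehicles follow routes? **RQ2**) Does the answer depend on the precise pressure formula? **RQ3**) Under independent turning, what do the usual pressures without turn ratios guarantee?

## 3 Method

We first describe a class of controllers. We then construct the networks and state the instability theorems.

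### 3.1 Pressure-Type Control

Let $a,b:(0,1]\to(0,\infty)$ be nondecreasing. A controller on a given network has *type $(a,b)$* if there is a constant $C$ such that the following hold for every used lane $i$ in every slot.

- **(H) Holding.** If $i$ discharges a vehicle, then $a(r_{ij})Q_j\le Q_i+C$ for every successor $j$.
- **(R) Release.** If $Q_i>\sum_jb(r_{ij})Q_j+C$, then $i$ or a lane in conflict with $i$ discharges fully.

The controller is otherwise arbitrary. We treat two cases:

- **Case I:** $b(r)\to0$ as $r\to0$, so rarely used downstream lanes count for little.
- **Case II:** $b(1)<1$, so every downstream queue is discounted.

Put $\bar b=\max(1,b(1))$. In Case I, fix $r_0\in(0,1)$ with $b(r_0)<1/(44\bar b^2)$.

### 3.2 The Corridor Network

The network consists of corridors, each ending in a bottleneck. A few side trips make each corridor sensitive to the bottlenecks of other corridors. A final stretch, the damper, hides the corridor's own bottleneck from its upstream signals. The corridors then stop one another and release their traffic in turn, in growing bursts.

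Fix a small $p>0$, and set $K=\lceil p^{-2}\rceil$ and $\varepsilon=p^5$. For each $k\in\mathbb Z_K$ there is a *pair* of corridors $s_k,\ell_k$. Corridor $f$ has demand rate $m_fp$, where $m_{s_k}=10$ and $m_{\ell_k}=17$. Both members of pair $k$ have the *guards*
$$s_{k-1}\qquad\text{and}\qquad \ell_j\ \ (j\ne k-1,k).$$
Each corridor has four parts in series.

**Reservoir.** This is a tree of lanes merging toward a root. Its $L$ leaves are entry lanes, called *sources*. Each has arrival probability $m_fp/L$.

**Gate path.** This path contains one *gate* lane for each guard, and it ends with a gate. The gate for guard $g$ enters a road with two lanes. One continues the corridor, and the other begins a *side street*. All side streets aimed at $g$ merge into one street, whose last lane is the *inlet* of $g$. The lanes of these streets, including the inlets, are *side lanes*.

For each guard $g$, an arriving vehicle is with probability $\eta$ a *side vehicle* bound for $g$. It takes that side street and leaves through the bottleneck of $g$. The remaining vehicles are *through vehicles* and follow the corridor to its end. The reservoir and the gate path together form the *front*.

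**Damper.** This is a path of lanes $1,\dots,N$. A *merge* lane enters its next road together with one *partner* lane. Lane $N$ is a merge lane whose partner is the inlet.

- In Case II, all other damper lanes are *plain*: they carry only through vehicles and have no partner.
- In Case I, $N+1$ is a multiple of 3, and the lanes repeat the pattern *plain, merge, shared*. The bottleneck takes the place of the last shared lane. Each partner other than the inlet is an entry lane for *local vehicles*. They use the following shared lane and then leave by an exit lane beside the next plain lane. Their rate is chosen so that through vehicles form a fraction $r_0$ of the demand on the shared lane.

In Case I, the turn ratios thus suggest that almost nobody entering the damper reaches its end. In fact every through vehicle does.

**Bottleneck.** This is lane $N+1$, which leads to an exit road.

The saturation flow is 3 in the front. It is 5 for damper lanes, partners and exit lanes. It is 1 for bottlenecks and for side lanes other than inlets.

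Lanes entering the same road conflict. The only other conflicts allowed between used lanes are between side lanes that are not inlets.

The lane graph is acyclic. Every used road has at most one used lane or is entered by at most one. Hence our lane-to-lane ratios agree with the road-level ratios of Varaiya (2013).

### 3.3 Layout and Parameters

Assign weights $d_1,\dots,d_{N+1}$ to the damper and the bottleneck.

- In Case I, the $n$th triple from the end $(n=0,1,\dots)$ has weights $2^{-n}(9\bar b^2,3\bar b,1)$.
- In Case II, fix $\beta\in(b(1),1)$ and set $d_{N+1}=1$, $d_N=3$, and $d_i=\beta d_{i+1}$ for $i<N$.

In both cases $\sum_id_i\le S$ for a constant $S$ independent of $N$, and $d_1$ decays geometrically in $N$.

Let $J$ be the total number of side lanes and gate-path lanes. Let $h$ be the largest number of lanes on a path through a front. Let $G\ge1$ bound the product of $1/a(r_{ij})$ along every path of the lane graph that starts at a source and avoids the dampers. We require
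$$\eta=\frac{\varepsilon}{20K^2J},\qquad \frac{JGS}{\eta L}\le\frac{\varepsilon}{10},\qquad L\,h\,\bar b^{\,h}d_1\le\frac{\varepsilon}{10}.\tag{1}$$

**General layout.** Side streets merge two at a time and do not cross at grade. The phases are all sets of lanes that enter distinct roads, including the empty set. The reservoir is a complete $\Delta$-ary tree, with $\Delta=\max(2,\lfloor1/a(1)\rfloor+1)$.

Here $K$ determines $J$ and $\eta$. Since $\Delta a(1)>1$, the ratio $G/L$ tends to zero with the depth of the tree, which gives the second condition in (1). A large $N$ then gives the third.

**Grid layout.** We use this layout for $a(r)=b(r)=r$. Each corridor is a straight eastbound avenue, and its reservoir is a comb. Sources, local vehicles and the inlet join from the north by left turns. Side vehicles and local vehicles leave to the north by left turns. Each such turn has its own intersection.

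Place the avenues on well-separated parallel streets, with their dampers aligned. Draw the side streets around the east ends of the avenues, so that they cross only side streets. Replace each right turn by three left turns around a block. After refining the grid, every used intersection carries a single movement, a split, a two-lane merge, or a crossing of two side lanes.

Make this drawing once for the given $K$. Then stretch it horizontally to fit dampers of length $N$, and extend the reservoirs westward.

For fixed $p$, this gives $J=O(N)$. The product of the turn ratios along each path defining $G$ is at least $\eta$, so we may take $G=1/\eta$. Some $L=O(N^3)$ therefore satisfies the second condition in (1). Since $\bar b=1$ and $h=O(N^3)$, the third holds for large $N$.

**Max-pressure has type $(a,b)$ on this grid.** An unused movement has pressure at most zero, and exactly zero if it enters an unused road. At each intersection at most two outgoing roads are used, and if there are two, they are perpendicular. So every used lane lies in a phase whose other movement, the opposing one, has pressure zero. There is also a phase whose two movements both enter unused roads.

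It follows that a maximizing phase never contains a used lane of negative pressure, which is (H). If $w_i>25$, a maximizing phase contains either $i$ or a conflicting lane $i'$ with $\mu_{i'}w_{i'}\ge\mu_iw_i$. The activated lane holds more than five vehicles and so discharges fully. This is (R) with $C=25$.

### 3.4 Stability Analysis

**Definition 1.** A controller is *stable in the mean* if $\sup_T\frac1T\sum_{t=1}^T\mathbb E|Q(t)|<\infty$.

**Definition 2.** A controller *diverges* if, started from the empty network, it satisfies $\liminf_{t\to\infty}|Q(t)|/t>0$ with positive probability.

By Fatou's lemma, a controller that diverges is not stable in the mean.

**Theorem 1.** *For every $\rho>0$ there are a square grid of standard intersections, with saturation flows at most 5, and a demand with load below $\rho$ and an acyclic lane graph, such that max-pressure with the exact turn ratios diverges under every tie-breaking rule.*

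**Theorem 2.** *Suppose that $b(r)\to0$ as $r\to0$, or that $b(1)<1$. For every $\rho>0$ there are a network and a demand with load below $\rho$ on which every controller of type $(a,b)$ diverges. The lane graph is acyclic, saturation flows are at most 5, and each road has at most two lanes and is entered by at most $\Delta$. If $b(1)<1$, turning can be taken to be independent.*

*Proof:* See Appendix A.

On the grid of Theorem 1, max-pressure in effect maximizes over all non-conflicting sets of used lanes. So for $\rho<1$, Varaiya's theorem shows that the same controller, with the same lane flows and turn ratios, is stable if vehicles turn independently. The instability comes entirely from the correlation between successive turns.

## 4 Results

### 4.1 Other Pressure Formulas

**Corollary 1.** *Let a controller maximize the phase sum of $w_i$ or of $\mu_iw_i$. In each case below, for every $\rho>0$ it diverges on some network with load below $\rho$.*

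1. *$w_i=Q_i^\gamma-\sum_jr_{ij}Q_j^\gamma$ with $\gamma\ge1$, and vehicles follow routes.*
2. *$w_i=Q_i-\theta\sum_jr_{ij}Q_j$ with $0<\theta<1$, and turning is independent.*
3. *$w_i=Q_i-\theta\sum_jQ_j$ with $0<\theta<1$, and turning is independent.*

*Proof.* In the general layout, the controller never activates a lane of negative pressure. Among the lanes entering a road, it activates one of largest score whenever that score is positive. Hence (H) and (R) hold with $C=25$ and with $a=b$ equal to $r^{1/\gamma}$, $\theta r$ and $\theta$, respectively. Apply Theorem 2. ∎

By item 2, underestimating all turn ratios by one percent removes every guarantee that is independent of the network. Item 3 with $\theta=1/3$ is the efficient pressure of Wu et al. (2021), in the form that subtracts the average of three downstream queues.

### 4.2 G2P Control

G2P control scores a movement by its truncated queue minus the sum of all queues on its outgoing road. The truncated queue is at most $M$, the number of vehicles that fit within the effective range.

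**Proposition 1.** *Consider a $2\times2$ grid of standard intersections. Suppose each of the four left-turn lanes that circle the block starts with more than $2M$ vehicles. Then G2P control never serves these lanes. It is therefore unstable under every demand that uses one of them, however small.*

*Proof.* Each of the four lanes enters the road that contains the next one. While all four exceed $2M$, every phase containing one of them has negative pressure. At each corner, the through and left movements of one approach both lead to exit roads, so their phase has nonnegative pressure. By induction, the four queues never decrease. Vehicles whose routes include one of them arrive at a positive rate and never leave. ∎

This contradicts Theorem 1 of Liao et al. (2025), which places no restriction on the initial state. Their Lemma 4 applies the optimality of the chosen phase to the residual queues, which are not the weights that the phase maximizes.

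### 4.3 Scope

The networks in Theorems 1 and 2 are large, and their routes need not be shortest paths. Our lower bound on the probability of divergence is very small. The theorems rule out a guarantee, but they do not predict typical performance in a city. They do not address finite storage or turn ratios re-estimated in real time. Controllers that violate (H), such as proportional allocation, are not affected.

## 5 Conclusions

Exact turn ratios do not secure any fixed share of capacity for max-pressure when vehicles follow routes, even on a standard grid [**RQ1**]. The failure follows from a holding inequality and a release inequality, so it survives any modification that preserves them [**RQ2**]. Under independent turning, discounted pressures without turn ratios and G2P control can also fail at arbitrarily low load [**RQ3**].

It remains open whether a positive guarantee holds for shortest-path routes, or for pressures that use the next lanes of the vehicles currently queued.

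# Appendix

## A Proof of Theorems 1 and 2

Take a corridor network satisfying (1), and a controller of type $(a,b)$. Every lane has demand at most $18p/r_0$, where we put $r_0=1$ in Case II. So the load tends to zero with $p$.

In Case II there are no local vehicles, and a route is determined by independent choices at the gates. Drawing these choices on arrival gives the same process, so turning is independent.

It remains to prove divergence for small $p$. Below, $c$ denotes constants that do not depend on time or on the starting scale $T_0$, which is chosen last and large. We ignore the rounding of times to integers, which changes each estimate by a constant.

For corridor $f$, define the following counts up to time $t$:

- $A_f(t)$, the arrivals at its sources;
- $X_f(t)$, the through vehicles that have entered its damper;
- $Y_f(t)$, the side vehicles that have entered its inlet;
- $D_f(t)$, the discharges of its bottleneck.

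Set
$$U_f=X_f+Y_f-D_f,\qquad R_f=A_f+Y_f-D_f\ \ge\ U_f .$$
Thus $U_f$ counts the vehicles in the damper, inlet and bottleneck that have yet to leave through the bottleneck. It falls by at most one per slot.

### A.1 Bound on the damper queues

**Lemma 1.** *At all times, the first damper lane and the bottleneck of $f$ satisfy*
$$Q_1\le d_1U_f+c,\qquad Q_{N+1}\ge U_f/S-c .$$
*In particular, the bottleneck discharges whenever $U_f$ exceeds a constant.*

**Proof.** Consider the vehicles in lanes $1,\dots,i$ and their partners. Let $V_i$ count those whose route contains lane $i$ or its partner. Then $V_0=0$ and $V_{N+1}=U_f$.

For $i\le N$, at most four vehicles join $V_i$ in a slot: three from the front and one through a partner. If lane $i$ or its partner discharges fully, five leave, so $V_i$ falls by at least one.

Otherwise (R) bounds the queues of lane $i$ and its partner. An exit lane never holds more than $C+5$ vehicles, by (R) again. We obtain
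$$
\begin{aligned}
\text{plain:}\quad &V_i-V_{i-1}\le Q_i\le b(1)(V_{i+1}-V_i)+c,\\
\text{merge:}\quad &V_i-V_{i-1}=Q_i+Q_{\rm partner}\le2b(1)(V_{i+1}-V_i)+c,\\
\text{shared:}\quad &V_i-V_{i-1}=Q_i\le b(r_0)V_{i+1}+c .
\end{aligned}
$$
Each line can be rearranged as $V_i\le x_iV_{i-1}+y_iV_{i+1}+c$ with $x_i,y_i\ge0$.

In the same three cases, the weights satisfy
$$d_i>b(1)d_{i+1},\qquad d_i>2b(1)d_{i+1},\qquad d_i>b(r_0)(d_1+\dots+d_{i+1}).$$
For the last inequality, the sum is at most $44\bar b^2d_i$. Put $\kappa_i=(d_1+\dots+d_i)/(d_1+\dots+d_{N+1})$. Then there is $\zeta>0$ with $x_i\kappa_{i-1}+y_i\kappa_{i+1}\le\kappa_i-\zeta$ for all $i\le N$.

Choose $c'$ with $\zeta c'\ge c+5$. We claim that
$$V_i\le\kappa_i(U_f+c')\qquad\text{for all } i \text{ and all times.}$$
This holds at time zero, and it always holds for $i=0$ and $i=N+1$. The right side falls by at most one per slot, so a full discharge preserves the inequality. Without a full discharge,
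$$V_i\le(\kappa_i-\zeta)(U_f+c')+c\le\kappa_i(U_f+c')-5 ,$$
so the inequality again survives the slot.

Finally, $Q_1=V_1$ and $\kappa_1\le d_1$, while $Q_{N+1}=U_f-V_N$ and $1-\kappa_N\ge1/S$. The bottleneck has no successor and no conflict, so the last statement follows from (R). ∎

### A.2 An event of positive probability

Let $u_0=pT_0$. Let $\mathcal G$ be the event that the following three conditions hold.

- **(G1)** For every source, every guard $g$ of its corridor and every $n$, the number of vehicles bound for $g$ among the first $n$ differs from $\eta n$ by at most $\varepsilon\eta n/10+C_0$.
- **(G2)** Before $T_0$, the sources receive exactly the following vehicles. Each source of $\ell_{-1}$ receives $\lfloor11u_0/L\rfloor$, in consecutive slots just before $T_0-4u_0$. Each source of a corridor $f$ outside pair $-1$ receives $\lfloor m_fu_0/L\rfloor$, in consecutive slots just before $T_0$.
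- **(G3)** For all $t\ge T_0$, each source receives at most $t/(2L)$ vehicles in $[T_0,t)$, and $|A_f(t)-A_f(T_0)-m_fp(t-T_0)|\le\varepsilon t$ for every $f$.

These conditions are independent. By the strong law of large numbers, (G1) has positive probability for a suitable $C_0$, and (G3) has positive probability for all large $T_0$. Condition (G2) prescribes finitely many Bernoulli outcomes. Hence $\mathbb P(\mathcal G)>0$.

We work on $\mathcal G$ from now on. For $t\ge T_0/2$, each source has received at most $t/L$ vehicles by time $t$. The total number of side vehicles is then at most $5K^2\eta t=\varepsilon t/(4J)$. Consequently,
$$\text{side vehicles and side-lane discharges up to time } t\text{ each number at most }\varepsilon t/4.\tag{2}$$

### A.3 Bounds on the flow through the gates

**Lemma 2.** *Let $s\le t$ and $t\ge T_0/2$. If a guard $g$ of $f$ has $U_g\ge\varepsilon t$ throughout $[s,t)$, then $X_f(t)-X_f(s)\le\varepsilon t$.*

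**Proof.** Up to time $t$, each source queue is at most $t/L$. Any other front or side lane $j$ grows only when a predecessor $i$ discharges. In that slot $Q_j\le(Q_i+C)/a(r_{ij})$ by (H), and at most five vehicles enter. By induction along the lane graph, all front and side queues are at most $Gt/L+c$ up to time $t$.

By (H) again, an inlet can discharge only while its bottleneck holds at most $Gt/L+c$ vehicles. By Lemma 1, the bottleneck of $g$ holds at least $\varepsilon t/S-c$ throughout $[s,t)$. This is larger, by (1), so the inlet of $g$ discharges nothing in this interval. Hence at most $J(Gt/L+c)$ vehicles bound for $g$ pass the corresponding gate of $f$ in the interval.

Fix a source of $f$, and number its vehicles in order of arrival. Let $n_1\le n_2$ be the first and last of its through vehicles to pass this gate in the interval, if any do. By FIFO, every vehicle bound for $g$ with a number between $n_1$ and $n_2$ also passes in the interval. By (G1), there are at least
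$$\eta(n_2-n_1)-\frac{\varepsilon\eta t}{5L}-2C_0$$
of these. Summing over the sources, at most $JGt/(\eta L)+\varepsilon t/5+c$ through vehicles pass the gate.

At most $JGt/L+c$ further vehicles were on the gate path at time $s$. By (1), the total is at most $0.4\,\varepsilon t+c\le\varepsilon t$. ∎

**Lemma 3.** *Let $s\le t$ and $t\ge T_0/2$, and put*
$$E=\sum_{g\text{ a guard of }f}\big(U_g(s)+X_g(t)-X_g(s)\big).$$
*Then*
$$X_f(t)\ge\min\{A_f(s),\ 3(t-s)-6E\}-2\varepsilon t .$$

**Proof.** Call a slot *free* if no side lane discharges and no guard of $f$ discharges from its lane $N$ or its bottleneck. By (2), at most $2E+\varepsilon t/2$ slots in $[s,t)$ are not free.

In a free slot, apply (R) backward from each guard's bottleneck. This shows that every side lane aimed at a guard holds at most a constant number of vehicles.

Consider a path from a source of $f$ to the last gate. For this proof, number its lanes $1,\dots,n$, where $n\le h$, and let lane $n+1$ be the first damper lane. Since $U_f\le2t$ up to time $t$, Lemma 1 gives
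$$Q_{n+1}\le\delta_{n+1}:=2d_1t+c.$$
Define $\delta_i=\bar b(\delta_{i+1}+3)+c''$ for $i\le n$. Choose the constant $c''$ large enough that, in a free slot, (R) applies to lane $i$ whenever
$$Q_i>\delta_i-3\quad\text{and}\quad Q_{i+1}\le\delta_{i+1}+3.\tag{3}$$
Put $o_i=\delta_1+\dots+\delta_i$ and $o_0=0$. By (1),
$$o_n\le2h\bar b^{\,h}d_1t+c\le\frac{\varepsilon t}{4L}.$$

Suppose first that each such path holds fewer than its own $o_n$ vehicles at some time in $[s,t]$. Then all but $\varepsilon t/4$ of the first $A_f(s)$ vehicles have left the front by time $t$. By (2), $X_f(t)\ge A_f(s)-\varepsilon t/2$.

Otherwise, fix a path that holds at least $o_n$ vehicles throughout $[s,t]$. Let $Z_i$ count the vehicles from the sources of $f$ that are in lanes $i+1,\dots,n$ of this path or have left the front. Then $Z_i$ is nondecreasing and $Z_{i-1}-Z_i=Q_i$. A lane in conflict with $i$ also feeds lane $i+1$. So $Z_i$ rises by at least 3 whenever (R) applies to $i$.

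Let $\psi(\tau)$ be three times the number of free slots in $[s,\tau)$. We show by induction on $\tau$ that
$$Z_i(\tau)\ge\psi(\tau)-o_i\qquad(0\le i\le n).$$
This is clear at $\tau=s$. The case $i=0$ follows from the case $i=n$, because $Z_0\ge Z_n+o_n$.

For $i\ge1$, the only case to check is a free slot with $Z_i(\tau)<\psi(\tau)+3-o_i$. The inequality for $i-1$ then gives $Q_i>\delta_i-3$. The inequality for $i+1$, or the bound on $Q_{n+1}$ if $i=n$, gives $Q_{i+1}\le\delta_{i+1}+3$. So (3) holds and $Z_i$ rises by at least 3, as required.

Finally, (2) gives
$$X_f(t)\ge Z_n(t)-\varepsilon t/4\ge3(t-s-2E-\varepsilon t/2)-\varepsilon t/2 .\qquad∎$$

### A.4 The cycle of releases

We construct times $T_0<T_1<\cdots$ at which pairs $0,1,\dots$ are released, with pair indices read modulo $K$. Writing $T=T_k$ and $u=pT$, we maintain four properties:

- **(I1)** $U_{\ell_{k-1}}(T)\ge6.5u$ and $R_{\ell_{k-1}}(T)\le7.5u$.
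- **(I2)** $R_{s_{k-1}}(T)\le u/1000$.
- **(I3)** $U_f(T)\le3\varepsilon T$ for every $f$ outside pair $k-1$.
- **(I4)** $X_f(T)\le u/1000$ and $|A_f(T)-m_fu|\le u/1000$ for $f$ in pair $k$.

Constants in $O(\cdot)$ below are absolute, and $p$ is small. Note that $K\varepsilon T=O(p^2u)$. By (G3), the sources of each corridor receive $O(pu)$ vehicles during $[T,T+11u]$.

**Lemma 4.** *There are times $T_k$ satisfying (I1)–(I4) and $(1+9p)T_k\le T_{k+1}\le(1+11p)T_k$.*

**Proof.** We give the inductive step first and the base case last.

*Step 1: pair $k$ is released.* By (I1), $U_{\ell_{k-1}}\ge u/2$ on $[T,T+6u]$. This corridor guards every corridor outside pairs $k-1$ and $k$. By Lemma 2, each of them has $X_f(T+6u)-X_f(T)\le2\varepsilon T$.

Let $f$ belong to pair $k$, and apply Lemma 3 with $s=T$ and $t=T+x$, where $0\le x\le6u$. By (I2), the guard $s_{k-1}$ contributes at most $u/1000+O(pu)$ to $E$. By (I3), each other guard contributes at most $5\varepsilon T$. Thus $E\le u/500$, and
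$$X_f(T+x)\ge\min\{A_f(T),\ 3x-0.012u\}-4\varepsilon T.\tag{4}$$
At $x=6u$ the minimum equals $A_f(T)$, by (I4). Since $X_f$ is nondecreasing, (4) holds for all $x\ge0$.

The bottleneck discharges at most one vehicle per slot. Hence (4) and (I4) give
$$U_f(T+x)\ge X_f(T+x)-X_f(T)-x\ge\min\{m_fu-x,\ 2x\}-0.02u.\tag{5}$$
For $0.02u\le x\le(m_f-0.04)u$, we therefore have $U_f(T+x)\ge0.02u$. By Lemma 1, the bottleneck discharges in every such slot.

*Step 2: the next release time.* Let $T'=T_{k+1}$ be the first time after $T+u$ at which $U_{s_k}<2\varepsilon T$. By (5), $T'\ge T+9.96u$.

The bottleneck of $s_k$ discharges in every slot from $T+0.02u$ to $T'$. Its total discharges up to time $T+11u$ are at most $A_{s_k}+Y_{s_k}\le10.001u+O(pu)$. So $T'\le T+10.03u$, and the stated bounds on $T_{k+1}/T_k$ follow.

Since $R_f=A_f-X_f+U_f$, inequality (4) gives $R_{s_k}(T')=O(pu)$. By (5), $U_{\ell_k}(T')\ge6.95u$. The bottleneck of $\ell_k$ has discharged at least $9.94u$ vehicles, so $R_{\ell_k}(T')\le7.1u$. This proves (I1) and (I2) for $k+1$.

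*Step 3: the other bottlenecks empty.* On $[T+u,T')$, both $U_{s_k}$ and $U_{\ell_k}$ are at least $2\varepsilon T\ge\varepsilon T'$. Pair $k+1$ is guarded by $s_k$, and every pair other than $k$ and $k+1$ is guarded by $\ell_k$. By Lemma 2,
$$X_f(T')-X_f(T+u)\le\varepsilon T'\qquad\text{for } f\text{ outside pair }k.$$

Each such $f$ has $U_f(T+u)\le8u$, by (I1)–(I3) and Step 1. The interval lasts at least $8.9u$ slots, and by (2) at most $1.25\,\varepsilon T'$ vehicles join $U_f$ during it. By Lemma 1, $U_f$ drops to a constant at some time in the interval. Hence $U_f(T')\le3\varepsilon T'$, which is (I3).

*Step 4: the next pair has kept its traffic.* Let $f$ belong to pair $k+1$, and put $j_0=\max(0,k+3-K)$. For $j_0\le j\le k$, corridor $f$ lies outside pairs $j-1$ and $j$. Steps 1 and 3 at these stages give
$$X_f(T')-X_f(T_{j_0})\le3K\varepsilon T'.$$

If $j_0=0$, then $f$ lies outside pair $-1$. The base case below shows that $X_f(T_0)$ and $|A_f(T_0)-m_fpT_0|$ are at most $\varepsilon T_0$.

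If $j_0>0$, then
$$T_0\le T_{j_0}\le(1+9p)^{-(K-2)}T'\le\varepsilon T'.$$
So $X_f(T_{j_0})\le T_{j_0}\le\varepsilon T'$ and $|A_f(T_0)-m_fpT_0|\le\varepsilon T'$. In both cases, (G3) now yields (I4) for $k+1$.

*Base case.* By (1), $1/L\le\varepsilon/10$, so each loading period in (G2) lasts at most $\varepsilon T_0/10$ slots. A front passes at most three vehicles per slot to its damper. Together with (2), this gives $X_f,U_f\le\varepsilon T_0$ up to time $T_0$ for every $f\ne\ell_{-1}$. Also $A_{s_{-1}}(T_0)=0$, and $|A_f(T_0)-m_fu_0|\le L$ outside pair $-1$. This proves (I2)–(I4).

For $\ell_{-1}$, apply Lemma 3 from time $T_0-4u_0$, with $E\le2K\varepsilon T_0$. The calculation in Step 1 gives (5) from that time, for $0\le x\le4u_0$ and with $11u_0$ in place of $m_fu$. Hence $U_{\ell_{-1}}(T_0)\ge6.98u_0$ and $D_{\ell_{-1}}(T_0)\ge3.98u_0$. This proves (I1). ∎

### A.5 Linear growth

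Let $T_k\le t\le T_{k+1}$ and $f=\ell_{k+1}$. By (I4), (G3) and (2), the front of $f$ holds at least
$$A_f(t)-X_f(T_{k+1})-\frac{\varepsilon t}{4}\ \ge\ \big(17-0.002-O(p)\big)\,pT_{k+1}\ \ge\ 16pt$$
vehicles at time $t$. Thus $|Q(t)|\ge16pt$ for all $t\ge T_0$ on the event $\mathcal G$, which has positive probability.

With the general layout, this proves Theorem 2. With the grid layout, on which max-pressure has type $(a,b)$ for $a(r)=b(r)=r$, it proves Theorem 1. ∎
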